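# A Short Convergence Proof for Dual Control of Exploration and Exploitation under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dual control of exploration and exploitation (DCEE) steers a system towards the maximiser of an unknown, linearly parameterised reward. The main theorem of Li, Chen, Yang and Yan states that, for a linear system with persistent excitation and a strictly concave reward, the output converges to a neighbourhood of the optimum. This paper gives a short, self-contained proof. The key observation is that a concave reward with a unique maximiser can have a bounded regressor only on a bounded set. This alone confines the output, on almost every sample path, to an explicit ball about the optimum. It also reduces the analysis of the nonlinear dual controller to a local Lipschitz estimate. Under the original conditions on the gains, with the regressor bound also holding along the internal reference, the limiting mean-square tracking error is then bounded by a constant times the product of the noise variance and the sum of the learning rates.

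***Note to Practitioners*—The tracking bound obtained here is a product of factors for the plant, the reference generator and the estimators. It presupposes persistent excitation and a bounded regressor. Neither is shown to follow from the controller in general, so both must be checked in an application.**

## I. Introduction

In auto-optimisation control, the best operating point depends on an unknown environment and has to be learned during operation. Extremum seeking obtains the necessary information by perturbing the system [2], [3]. DCEE instead follows the dual control principle [4] and includes the predicted uncertainty about the optimum in the control objective. It was introduced for autonomous search [5] and later combined with an ensemble of estimators [6].

Li, Chen, Yang and Yan [1] extended DCEE to linear systems with a linearly parameterised reward. Their main result, Theorem 3 of [1], asserts that the output converges to a neighbourhood of the optimum. Here a neighbourhood means a finite bound on the limiting mean-square error. Their argument combines mean and variance recursions for the estimators, an integral mean value formula for the controller, and an input-to-output stability lemma. Later work studies an alternative dual controller [7], look-ahead and predictive versions [8], [9], and fast numerical implementation [10]. These papers concern other algorithms, and we are not aware of a shorter proof of the theorem in [1].

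The contribution of this paper is twofold. First, the theorem of [1] is deduced in a few lines from its excitation and concavity assumptions. Second, the same observation gives a short proof of a noise-dependent bound, when the gain conditions of [1] hold and the regressor is also bounded along the reference. The argument has three main features.

1. Boundedness is established first, from the shape of the reward, without estimating any closed-loop recursion.
2. The dual gradient is compared with its value when every estimator is exact. The exploration term is never differentiated explicitly, and no growth condition or higher noise moment is needed.
3. Errors are measured in root-mean-square norm, so the generator and the plant each need only the triangle inequality.

The tools are classical. Lemma 1 is a quantitative form of the boundedness of level sets in convex analysis [11, Sec. 8]. Theorem 1 uses the standard window argument for gradient estimators; see [12], and [13] for stochastic regressors. The final step is a cascade estimate of input-to-state type [14], with the controller and the change of coordinates taken from [1]. What this paper adds is the confinement observation and its use in Theorem 2. No result of [1] is used in the proofs.

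Section II states the problem. Section III treats the single integrator, and Section IV proves the main theorem for linear systems. Section V verifies all hypotheses in an example, and Section VI concludes the paper.

## II. Problem Statement

### A. System and Reward

Consider the system

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $y\in\mathbb R^q$. The reward is $J(\theta,y)=\phi(y)^{\mathsf T}\theta$, where $\phi:\mathbb R^q\to\mathbb R^m$ is known and the true parameter $\theta^*$ is unknown. The optimal operational condition is $r^*=l(\theta^*)$ for a known map $l$. Writing $\phi_k=\phi(y(k))$, the measured reward is

$$J(k)=\phi_k^{\mathsf T}\theta^*+v(k).$$

Initial conditions have finite second moments and are independent of the noise. All other signals at time $k$ are determined by the initial conditions and $v(0),\dots,v(k-1)$. Inequalities between random variables hold almost surely, and norms are Euclidean. For a random sequence $z$, put

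$$\langle z\rangle=\limsup_{k\to\infty}\big(\mathbb E\|z(k)\|^2\big)^{1/2}.$$

### B. Ensemble Based Active Learning

An ensemble of $N$ estimators is updated by

$$\theta_i(k+1)=\theta_i(k)-\eta_i\phi_k\big[\phi_k^{\mathsf T}\theta_i(k)-J(k)\big]. \tag{2}$$

Let $\Theta=\operatorname{col}\{\theta_1,\dots,\theta_N\}$, $\Theta^*=\operatorname{col}\{\theta^*,\dots,\theta^*\}$, $\tilde\Theta=\Theta-\Theta^*$ and $\bar\theta=\frac1N\sum_i\theta_i$. At a candidate operating point $\xi$, the predicted estimates are

$$\theta_i^+=\theta_i-\eta_i\phi(\xi)\phi(\xi)^{\mathsf T}(\theta_i-\bar\theta).$$

The predicted optimum and its uncertainty are

$$\bar r(\xi,\Theta)=\frac1N\sum_{i=1}^N l(\theta_i^+),\qquad \mathcal P(\xi,\Theta)=\frac1N\sum_{i=1}^N\|l(\theta_i^+)-\bar r\|^2 .$$

## III. DCEE for Single Integrator

### A. Algorithm

The dual update of [1] descends the exploitation term $\|\xi-\bar r\|^2$, with $\bar r$ held fixed, and the exploration term $\mathcal P$:

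$$\begin{aligned}\xi(k+1)&=\xi(k)-\delta_k\,d(\xi(k),\Theta(k)),\\ d(\xi,\Theta)&=2\big(\xi-\bar r(\xi,\Theta)\big)+\nabla_\xi\mathcal P(\xi,\Theta).\end{aligned} \tag{3}$$

For the single integrator, $y=\xi$. In Section IV, $\xi$ is an internal reference. The proofs in this section apply to both cases. As in [1], the recursions are taken to be defined for all $k$.

### B. Convergence Analysis

**Assumption 1.** There are an integer $T\ge0$ and constants $\gamma\ge\beta>0$ such that

$$\gamma I_m\ \ge\ \sum_{k=t}^{t+T}\phi_k\phi_k^{\mathsf T}\ \ge\ \beta I_m\qquad\text{for all }t\ge0 .$$

Set $h=T+1$, and let $L$ be a constant with $\|\phi_k\|\le L$ for all $k$. The choice $L=\sqrt\gamma$ is always admissible.

**Assumption 2.** The noises $v(k)$ are independent and identically distributed, with $\mathbb Ev(k)=0$ and $\mathbb Ev(k)^2\le\varrho^2$.

**Assumption 3.** The regressor $\phi$ is twice differentiable, and $f=J(\theta^*,\cdot)$ is strictly concave with maximiser $r^*=l(\theta^*)$. The map $l$ is $C^2$ near $\theta^*$.

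**Remark 1.** These are the assumptions of [1], including the smoothness of $l$ from its problem statement, in slightly weaker form. Smoothness is required only near $\theta^*$, and concavity only at $\theta^*$. Concavity for every $\theta$, as written in [1], cannot hold strictly, because $J(-\theta,\cdot)=-J(\theta,\cdot)$.

We first show that the regressor bound confines the operating point. By continuity and uniqueness of the maximiser, $c=f(r^*)-\max_{\|z-r^*\|=1}f(z)$ is positive. Define

$$R=\max\left\{1,\ \frac{f(r^*)+L\|\theta^*\|}{c}\right\}. \tag{4}$$

**Lemma 1.** Under Assumption 3, every $z$ with $\|\phi(z)\|\le L$ satisfies $\|z-r^*\|\le R$.

*Proof:* Suppose $s=\|z-r^*\|\ge1$. By concavity,

$$f(r^*)-c\ \ge\ f\Big(r^*+\frac{z-r^*}{s}\Big)\ \ge\ \Big(1-\frac1s\Big)f(r^*)+\frac1s f(z).$$

Hence $cs\le f(r^*)-f(z)\le f(r^*)+L\|\theta^*\|$. ∎

Lemma 1 already gives convergence to a neighbourhood. The next two theorems bound the size of the error in terms of the noise.

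**Theorem 1.** Under Assumptions 1 and 2, if $0<\eta_i\le 1/L^2$ for all $i$, then $\langle\tilde\Theta\rangle\le\sigma$, where

$$\sigma^2=\frac{6h^3L^2\varrho^2}{\beta}\sum_{i=1}^N\eta_i . \tag{5}$$

*Proof:* Fix $i$ and write $\eta=\eta_i$, $e_k=\theta_i(k)-\theta^*$, $V_k=\mathbb E\|e_k\|^2$ and $p_k=\mathbb E(\phi_k^{\mathsf T}e_k)^2$. By (2),

$$e_{k+1}-e_k=-\eta\phi_k\big(\phi_k^{\mathsf T}e_k-v(k)\big).$$

The noise $v(k)$ is centred and independent of $(\phi_k,e_k)$. Therefore

$$\mathbb E\,e_k^{\mathsf T}(e_{k+1}-e_k)=-\eta p_k,\qquad \mathbb E\|e_{k+1}-e_k\|^2\le\eta^2L^2(p_k+\varrho^2). \tag{6}$$

Since $\eta L^2\le1$, it follows that $V_{k+1}\le V_k-\eta p_k+\eta^2L^2\varrho^2$. With $S=\sum_{k=t}^{t+T}p_k$, summation gives

$$V_{t+h}\le V_t-\eta S+h\eta^2L^2\varrho^2. \tag{7}$$

For $t\le k\le t+T$, (6) and the Cauchy–Schwarz inequality give $\mathbb E\|e_k-e_t\|^2\le h\eta^2L^2(S+h\varrho^2)$. Writing $e_t=e_k-(e_k-e_t)$ and using Assumption 1, we obtain

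$$\begin{aligned}\beta V_t\le\sum_{k=t}^{t+T}\mathbb E(\phi_k^{\mathsf T}e_t)^2&\le 2S+2h^2\eta^2L^4(S+h\varrho^2)\\&\le4h^2S+2h^3\eta L^2\varrho^2 .\end{aligned}$$

Eliminating $S$ from (7) yields

$$V_{t+h}\le\Big(1-\frac{\eta\beta}{4h^2}\Big)V_t+\frac32h\eta^2L^2\varrho^2 .$$

The factor multiplying $V_t$ lies in $(0,1)$, because $\beta\le hL^2$. Hence $\limsup_kV_k\le6h^3L^2\varrho^2\eta/\beta$. Summing over $i$ proves the claim. ∎

**Remark 2.** A window is needed because $I_m-\eta_i\phi_k\phi_k^{\mathsf T}$ has norm one when $m\ge2$. In that case the one-step bound in [1, Theorem 1] has a zero denominator.

**Theorem 2.** Let the conditions of Theorem 1 and Assumption 3 hold. Suppose that, for some constant $a$ and all $k$,

$$|1-2\delta_k|\le a<1,\qquad \|\phi(\xi(k))\|\le L. \tag{8}$$

The second condition is automatic for the single integrator. Then $\|\xi(k)-r^*\|\le R$ for all $k$, and

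$$\langle\xi-r^*\rangle\le\frac{\kappa\sigma}{1-a},$$

where $\kappa$ depends only on $\phi$, $l$, $\theta^*$, $L$ and $N$.

*Proof:* Put $\tilde\xi=\xi-r^*$. By Lemma 1, $\xi(k)$ stays in the closed ball $\mathcal B$ of radius $R$ about $r^*$.

If $\Theta=\Theta^*$, then $\theta_i^+=\theta^*$ for every $\xi$. Thus $\bar r\equiv r^*$, $\mathcal P\equiv0$ and

$$d(\xi,\Theta^*)=2(\xi-r^*). \tag{9}$$

By (3) and (9), the residual

$$w(k)=\tilde\xi(k+1)-(1-2\delta_k)\tilde\xi(k) \tag{10}$$

equals $-\delta_k\big[d(\xi(k),\Theta(k))-d(\xi(k),\Theta^*)\big]$, and $0<\delta_k<1$.

Since $\phi$ is $C^1$ and $l$ is $C^2$ near $\theta^*$, the derivative $\partial d/\partial\Theta$ is continuous in $(\xi,\Theta,\eta_1,\dots,\eta_N)$ near the compact set $\mathcal B\times\{\Theta^*\}\times[0,1/L^2]^N$. So there are $\varepsilon,\kappa_0>0$ such that $\|w(k)\|\le\kappa_0\|\tilde\Theta(k)\|$ whenever $\|\tilde\Theta(k)\|\le\varepsilon$. When $\|\tilde\Theta(k)\|>\varepsilon$, we use (10) directly to get $\|w(k)\|\le2R\le(2R/\varepsilon)\|\tilde\Theta(k)\|$. With $\kappa=\max\{\kappa_0,2R/\varepsilon\}$, both cases give

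$$\|\tilde\xi(k+1)\|\le a\|\tilde\xi(k)\|+\kappa\|\tilde\Theta(k)\| .$$

Minkowski's inequality and Theorem 1 now give $\langle\tilde\xi\rangle\le a\langle\tilde\xi\rangle+\kappa\sigma$. Since $\langle\tilde\xi\rangle\le R$ is finite, the result follows. ∎

**Remark 3.** The Hessian of the exploitation term is $2I$. The step size condition of [1, Theorem 2] therefore reads $0<2(1-2\delta_k)^2<1$, which implies the first condition in (8) with $a=1/\sqrt2$. The proof in [1] sets the exploitation gradient at $r^*$ to zero, which is valid only if $\bar r=r^*$. Here the term $\bar r-r^*$ is retained in $w$.

Our proof uses only (9) and the continuity of $\partial d/\partial\Theta$. It therefore also covers the trace formula for $\mathcal P$ in [1, Sec. III-A], which is polynomial in $\Theta$ and vanishes identically at $\Theta^*$. It likewise covers differentiating through $\bar r$ in (3).

## IV. DCEE for Linear Systems

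For the system (1), the controller of [1] is

$$u(k)=-Kx(k)+(G+K\Psi)\xi(k), \tag{11}$$

where $\xi$ is generated by (3), $A_c=A-BK$ is Schur stable, and

$$(A-I)\Psi+BG=0,\qquad C\Psi=I. \tag{12}$$

**Assumption 4.** The pair $(A,B)$ is controllable, and

$$\operatorname{rank}\begin{bmatrix}A-I&B\\C&0\end{bmatrix}=n+q .$$

Controllability provides $K$, and full row rank makes the regulator equations (12) solvable. Define

$$H_j=CA_c^{\,j}(I-A_c)\Psi,\qquad g=\sum_{j\ge0}\|H_j\|.$$

The sum is finite because $A_c$ is Schur stable.

**Theorem 3.** Let Assumptions 1–4 hold, and apply (2), (3) and (11) to the system (1).

(i) The output satisfies $\|y(k)-r^*\|\le R$ for all $k$. In particular, $\limsup_k\mathbb E\|y(k)-r^*\|^2\le R^2$.

(ii) If, in addition, $0<\eta_i\le1/L^2$ for all $i$ and (8) holds, then

$$\limsup_{k\to\infty}\mathbb E\|y(k)-r^*\|^2\ \le\ \Big(\frac{g\kappa}{1-a}\Big)^2\,\frac{6h^3L^2\varrho^2}{\beta}\sum_{i=1}^N\eta_i . \tag{13}$$

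*Proof:* Assumption 1 gives $\|\phi(y(k))\|\le L$, so (i) follows from Lemma 1.

For (ii), put $\tilde x=x-\Psi r^*$. By (12), $B(G+K\Psi)=(I-A_c)\Psi$ and $y-r^*=C\tilde x$. Hence $\tilde x(k+1)=A_c\tilde x(k)+(I-A_c)\Psi\tilde\xi(k)$, and

$$y(k)-r^*=CA_c^k\tilde x(0)+\sum_{j=0}^{k-1}H_j\,\tilde\xi(k-1-j). \tag{14}$$

Apply Minkowski's inequality and let $k\to\infty$. The first term vanishes. The $j$th summand is dominated by $R\|H_j\|$, so Fatou's lemma allows the upper limit to be taken inside the sum. Thus $\langle y-r^*\rangle\le g\langle\tilde\xi\rangle$, and Theorem 2 gives (13). ∎

**Remark 4.** Part (i) proves Theorem 3 of [1] as stated, with no additional hypothesis. It also shows that the qualitative statement is a consequence of the excitation and concavity assumptions alone. The effect of the controller appears in part (ii).

The bound on $\phi(\xi(k))$ in part (ii) is inherited from [1]. That paper assumes the conditions of its Theorem 2 and applies that theorem to the generator, which imposes Assumption 1 along $\xi$. We use only the resulting upper bound. Unlike the estimate in [1, Lemma 1], (13) does not require $\|A_c\|<1$.

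**Remark 5.** Under Assumption 1, a neighbourhood cannot be replaced by exact convergence when $m\ge2$. Take a unit vector $b$ orthogonal to $\phi(r^*)$, and let $M$ be a Lipschitz constant of $\phi$ on $\mathcal B$. Then

$$\beta\le\sum_{k=t}^{t+T}(b^{\mathsf T}\phi_k)^2\le M^2\sum_{k=t}^{t+T}\|y(k)-r^*\|^2 ,$$

so $\langle y-r^*\rangle^2\ge\beta/(hM^2)$. Consequently, the constants in (13) cannot all stay fixed as $\varrho^2\sum_i\eta_i\to0$. This is the familiar conflict between regulation and identification [15].

If some entries of $\theta^*$ are known and are not updated, the proof of Theorem 1 applies to the remaining entries. The lower bound in Assumption 1 is then needed only for the corresponding part of $\phi$, and the other proofs are unchanged.

## V. Numerical Example

We verify the hypotheses for the example of [1], with bounded noise and a narrower initialisation. The data are

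$$A=\begin{bmatrix}0&1\\2&1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad K=\begin{bmatrix}-1&1.1\end{bmatrix},$$

with $\Psi=[1/3,\ 1]^{\mathsf T}$ and $G=-2/3$. Although $\|A_c\|>3$, one has $H_j=2.5(0.5)^j-2.4(0.4)^j>0$ and $g=1$. The reward is $2y-\theta y^2$, with one unknown coefficient, $\theta^*=1$ and $l(\theta)=1/\theta$.

Take $|v(k)|\le1/20$, $0<\eta_i\le1/15$, $\delta_k=1/4$ and $x(0)=\Psi\xi(0)$. Start with $\xi(0)\in Y=[1/2,3/2]$ and $\theta_i(0)\in Q=[4/5,6/5]$. These inclusions persist by induction.

1. By (14) and $CA_c^k\Psi=\sum_{j\ge k}H_j$, the output $y(k)$ is a convex combination of $\xi(0),\dots,\xi(k)$. So $y(k)\in Y$.
2. The estimate $\theta_i(k+1)$ is a convex combination of $\theta_i(k)$ and $1-v(k)/y(k)^2\in Q$. So $\theta_i(k+1)\in Q$.
3. Likewise $\theta_i^+\in Q$, so $l(\theta_i^+)$ and $\bar r$ lie in $[5/6,5/4]$. Moreover, $|\partial_\xi l(\theta_i^+)|=4\eta_i\xi^3|\theta_i-\bar\theta|/(\theta_i^+)^2\le9/16$. This gives $|\nabla_\xi\mathcal P|/2\le\frac5{12}\cdot\frac9{16}<\frac14$. Hence $\xi(k+1)$, the midpoint of $\xi(k)$ and $\bar r-\nabla_\xi\mathcal P/2$, lies in $Y$.

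On $Y$ we have $4y^2+y^4<15$ and $y^4\ge1/16$. By the last paragraph of Remark 5, Theorem 3 applies with $L^2=15$, $h=1$, $\beta=1/16$ and $a=1/2$. The limiting mean-square error is therefore at most a fixed constant times $\varrho^2\sum_i\eta_i$.

## VI. Conclusion

Under the assumptions of [1], concavity and the regressor bound confine the output to a ball about the optimum, which proves its main theorem. When the gain conditions hold and the reference obeys the same regressor bound, a local Lipschitz estimate gives the tracking bound (13). Persistent excitation remains a hypothesis on the closed loop, as it is in [1].

## References

[1] Z. Li, W.-H. Chen, J. Yang, and Y. Yan, "Dual control of exploration and exploitation for auto-optimisation control with active learning," arXiv:2301.11984.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, no. 4, 2000.

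[3] M. Guay and T. Zhang, "Adaptive extremum seeking control of nonlinear dynamic systems with parametric uncertainties," *Automatica*, vol. 39, no. 7, 2003.

[4] A. A. Feldbaum, "Dual control theory, I," *Automation and Remote Control*, vol. 21, 1960.

[5] W.-H. Chen, C. Rhodes, and C. Liu, "Dual control for exploitation and exploration (DCEE) in autonomous search," *Automatica*, vol. 133, 2021.

[6] Z. Li, W.-H. Chen, and J. Yang, "Concurrent active learning in autonomous airborne source search: Dual control for exploration and exploitation," *IEEE Trans. Autom. Control*, vol. 68, no. 5, 2023.

[7] "An alternative dual control approach for auto-optimization in uncertain environments," in *Proc. 6th Int. Conf. Industrial Artificial Intelligence*, 2024.

[8] Y. Yu, J. Jiang, W.-H. Chen, Z. Li, and N. Lohse, "ℓ-step-ahead active learning-based dual control for exploration and exploitation in auto-optimization," IEEE conference paper, 2025.

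[9] "Auto-optimization with active learning in uncertain environment: A predictive control approach," arXiv:2512.04647.

[10] S. Dong, H. Yang, Q. Liu, and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[12] B. D. O. Anderson and C. R. Johnson, Jr., "Exponential convergence of adaptive identification and control algorithms," *Automatica*, vol. 18, no. 1, 1982.

[13] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, no. 5, 1994.

[14] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, no. 6, 2001.

[15] L. Pronzato, "Optimal experimental design and some related control problems," *Automatica*, vol. 44, no. 2, 2008.
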